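# ON THE NUMBER OF INNER STEPS IN AN INVERSE-FREE NEWTON METHOD FOR DEGENERATE OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a generalized Newton method for Karush-Kuhn-Tucker systems whose $k$-th iteration replaces matrix inversion by $p_k\ge1$ Schulz steps. We assume Lipschitz second derivatives and a piecewise error bound. Solutions may be nonisolated, and strict complementarity and constraint qualifications may fail. After an initial estimate of the vanishing variables, every prescribed sequence $p_k=O(2^k)$, including $p_k\equiv1$, gives local Q-superlinear and R-quadratic convergence. This growth condition is sharp: for every other prescribed sequence, the iterates for one fixed problem leave a fixed neighborhood of the solution. An adaptive choice of $p_k$ gives local Q-quadratic convergence and reaches a small residual $\sigma$ with at most $5\log_2\ln(1/\sigma)$ matrix products.

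2020 *Mathematics Subject Classification.* Primary 65K05; Secondary 65H10, 90C30.

*Key words and phrases.* KKT point, generalized Newton method, Schulz iteration, error bound, quadratic convergence.

## 1 Introduction

Let $f:\mathbf R^n\to\mathbf R$ and $g:\mathbf R^n\to\mathbf R^m$ be of class $C^2$. Our aim is to compute Karush-Kuhn-Tucker (KKT) points of

$$\text{minimize } f(x)\quad\text{subject to } g(x)=0,\quad x\ge0, \tag{1}$$

without solving any linear system or other subproblem.

Saito [12], following work of Noda and coauthors, approximates the inverse of the Jacobian $J$ at the $k$-th iterate by $k$ Schulz steps $V\mapsto V(2I-JV)$ [13]. Theorem 2 of [12] gives superlinear convergence. Its hypotheses include strict complementarity, independent active gradients and a positive definite Hessian of the Lagrangian, and approximate inverses must be supplied in the first iterations. The method with one Schulz step per iteration is due to Ulm [15], and it converges R-quadratically when the derivative is invertible ([7]; see also [3]). Methods with approximate pseudoinverses for ill-conditioned systems are studied in [16].

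More is known about degenerate problems when subproblems may be solved. For smooth equations with nonisolated zeros, quadratic convergence is obtained by regularization under an error bound [17], or by rank truncation at semiregular zeros [18]. For KKT systems, stabilized SQP needs only second order sufficiency [5]. The constrained Levenberg-Marquardt and LP-Newton methods need only the weaker piecewise error bound [6], and they solve a quadratic or linear program in each iteration.

We show that, for (1) with Lipschitz second derivatives, the piecewise error bound is also enough for an inverse-free method. Two matrix products per iteration give local R-quadratic convergence, with no regularization, rank decision or supplied inverse. Theorems 3 and 4 determine the prescribed numbers $p_k$ of Schulz steps that keep the iterates near the solution and make them converge on all such problems: they are exactly those with $p_k=O(2^k)$. Theorem 3 also gives a Q-quadratic rate for an adaptive choice of $p_k$. Theorem 2 gives the same rates for smooth equations of any shape under an error bound.

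In the nonsingular theory the matrices $V$ converge to an inverse. Here they can be unbounded, because the Schulz step for a rank-deficient matrix doubles one component of any perturbation (cf. [14]). Our main observation is that this component acts only on the second order part of the residual.

## 2 Preliminaries and Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $A^\dagger$ for the Moore-Penrose inverse. For $w=(x,y,z)\in\mathbf R^n\times\mathbf R^m\times\mathbf R^n$ put

$$K(w)=f(x)+y^Tg(x)-z^Tx,\qquad H(w)=\begin{pmatrix}\nabla_xK(w)\\ g(x)\end{pmatrix}.$$

The KKT condition reads

$$H(w)=0,\qquad x\ge0,\quad z\ge0,\quad x^Tz=0. \tag{2}$$

Fix a KKT point $w^*=(x^*,y^*,z^*)$. Let $\mathcal N$ be the set of the $2n$ positions occupied by $x$ and $z$ in $w$, and put

$$T^*=\{j\in\mathcal N:w_j^*=0\},\qquad \tau^*=\min\{w_j^*:j\in\mathcal N\setminus T^*\},$$

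where $\min\emptyset=\infty$. A set $T\subset T^*$ is *complementary* if it contains at least one position of each pair $(x_i,z_i)$. It is a *branch* if it contains exactly one. Define

$$W_T=\{w:w_j=0\ (j\in T)\},\qquad \Omega_T=\{w\in W_T:x\ge0,\ z\ge0\},\qquad S_T=\Omega_T\cap H^{-1}(0).$$

For complementary $T$, the set $S_T$ contains $w^*$ and consists of KKT points.

**Assumption.** We use (A1) together with either (A2) or (A2′).

(A1) The second derivatives of $f$ and $g$ are Lipschitz near $x^*$.

(A2) For each branch $T$, we have $\operatorname{dist}(w,S_T)=O(\|H(w)\|)$ for $w\in\Omega_T$ near $w^*$.

(A2′) We have $\operatorname{dist}(w,S_{T^*})=O(\|H(w)\|)$ for $w\in W_{T^*}$ near $w^*$.

Condition (A2) is the piecewise error bound of [6], required only at points of $\Omega_T$. The next two lemmas allow us to discard its sign constraints.

**Lemma 1** *For each $\Gamma\subset\{1,\dots,s\}$ let $a^\Gamma,b^\Gamma\in\mathbf R^s$ be nonnegative, with $a_i^\Gamma=0$ for $i\notin\Gamma$ and $b_i^\Gamma=0$ for $i\in\Gamma$. Suppose that $(a^\Gamma)^Tb^{\Gamma'}=(a^{\Gamma'})^Tb^\Gamma$ for all $\Gamma,\Gamma'$. Then the affine hull of the points $(a^\Gamma,b^\Gamma)$ contains $0$.*

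**Proof.** We use induction on $s$, the case $s=0$ being trivial. The linear span of the points is orthogonal to its image under $(a,b)\mapsto(b,-a)$, so its dimension is at most $s$. Suppose that the affine hull misses $0$. Its dimension is then at most $s-1$, and there are $v\ne0$ and $c$ with $v^T(a^\Gamma-b^\Gamma)=c$ for all $\Gamma$.

If $\{i:v_i>0\}\subset\Gamma\subset\{i:v_i\ge0\}$, then

$$c=\sum_i|v_i|(a_i^\Gamma+b_i^\Gamma)\ge0.$$

The complement of such a set gives $c\le0$. Hence for these sets $\Gamma$ we have $a_i^\Gamma=b_i^\Gamma=0$ whenever $v_i\ne0$. The induction hypothesis, applied to this subfamily on the coordinates with $v_i=0$, puts $0$ in the affine hull. This is a contradiction. ∎

**Lemma 2** *Under* (A1) *and* (A2) *there is $\gamma\ge1$ such that, for every complementary $T$ and every $w\in W_T$ near $w^*$,*

$$w_j\ge\gamma\|H(w)\|\ \text{ for all }j\in\mathcal N\setminus T\quad\Longrightarrow\quad\operatorname{dist}(w,S_T)\le\gamma\|H(w)\|. \tag{3}$$

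*In particular,* (A2′) *holds.*

**Proof.** (a) At a KKT point, the function $(x,y)\mapsto f(x)+y^Tg(x)$ has value $f(x)$ and gradient $(z,0)$. Its Hessian is Lipschitz near $(x^*,y^*)$. For KKT points $w,w'$ near $w^*$, the trapezoidal rule therefore gives

$$f(x')-f(x)=\tfrac12(z^Tx'-z'^Tx)+O(\|w'-w\|^3). \tag{4}$$

Let $T$ be a branch and let $w,w'\in S_T$ be near $w^*$. Then $z^Tx'=z'^Tx=0$. The midpoint of $w,w'$ lies in $\Omega_T$ and has residual $O(\|w'-w\|^2)$. By (A2), some point of $S_T$ is within $\frac23\|w'-w\|$ of both $w$ and $w'$.

Starting from the pair $w,w^*$, repeat this subdivision $j$ times. We obtain a chain in $S_T$ with $2^j$ links, each of length at most $(2/3)^j\|w-w^*\|$. It stays within $3\|w-w^*\|$ of $w^*$. By (4), $|f(x)-f(x^*)|=O((16/27)^j)$ for every $j$. Thus $f(x)=f(x^*)$ on $S_T$ near $w^*$.

(b) Now let $T$ be complementary, and let $A$ be the restriction of $H'(w^*)$ to $W_T$. We claim that

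$$\|(I-AA^\dagger)H(w)\|=o(\|H(w)\|)\qquad(w\to w^*,\ w\in\Omega_T). \tag{5}$$

Take $w^\nu\to w^*$ in $\Omega_T$ with $\varepsilon_\nu=\|H(w^\nu)\|>0$ and $H(w^\nu)/\varepsilon_\nu\to h$. It suffices to show that $h$ is in the range of $A$.

Let $\beta$ be the set of those $i$ for which $T$ contains the positions of both $x_i$ and $z_i$. For $\Gamma\subset\beta$, form a branch $T(\Gamma)$ by deleting from $T$ the position of $x_i$ for $i\in\Gamma$ and that of $z_i$ for $i\in\beta\setminus\Gamma$. Since $\Omega_T\subset\Omega_{T(\Gamma)}$, there are points $w^{\nu,\Gamma}\in S_{T(\Gamma)}$ within $O(\varepsilon_\nu)$ of $w^\nu$. Along a subsequence,

$$(w^{\nu,\Gamma}-w^\nu)/\varepsilon_\nu\to d^\Gamma,\qquad H'(w^*)d^\Gamma=-h.$$

Let $a^\Gamma$ and $b^\Gamma$ be the $x_\beta$ and $z_\beta$ parts of $d^\Gamma$. Since $x^\nu_\beta=z^\nu_\beta=0$, they have the signs and supports required in Lemma 1. For $i\notin\beta$, one and the same member of $(x_i,z_i)$ vanishes at $w^\nu$ and at every $w^{\nu,\Gamma}$. Apply (4) to $w^{\nu,\Gamma}$ and $w^{\nu,\Gamma'}$. The left side is zero by (a), and division by $\varepsilon_\nu^2$ gives $(a^\Gamma)^Tb^{\Gamma'}=(a^{\Gamma'})^Tb^\Gamma$ in the limit.

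By Lemma 1, some affine combination $d$ of the $d^\Gamma$ belongs to $W_T$. Then $Ad=-h$, which proves (5).

(c) For $w\in\Omega_T$ put $w^+=w-A^\dagger H(w)\in W_T$. By (5) and the continuity of $H'$, we have $\|H(w^+)\|\le\frac12\|H(w)\|$ near $w^*$. Take $\gamma\ge\max\{1,2\|A^\dagger\|\}$ for each of the finitely many $T$.

Iterate $w\mapsto w^+$ from a point near $w^*$ that satisfies the left side of (3). By induction, the total displacement is at most $\gamma\|H(w)\|$, so the iterates stay in $\Omega_T$ and near $w^*$. They converge to a point of $S_T$, which gives (3). For $T=T^*$, the left side of (3) holds throughout a neighborhood of $w^*$. ∎

**Remarks.** (i) If $f$ is quadratic and $g$ is affine, then (A2) holds at every KKT point by Hoffman's error bound for linear systems [8].

(ii) The multiplier $(y^*,z^*)$ is called *noncritical* if $\xi=0$ for every $(\xi,\eta,\zeta)\in\ker H'(w^*)$ that satisfies

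$$\xi_i=0\ \ (z_i^*>0),\qquad \zeta_i=0\ \ (x_i^*>0),\qquad \min(\xi_i,\zeta_i)=0\ \ (x_i^*=z_i^*=0).$$

Noncriticality implies (A2) (cf. [6]). Indeed, it gives $\|x-x^*\|=O(\|H(w)\|+\|\min(x,z)\|)$ near $w^*$ [10]. For $w\in\Omega_T$, both $x-x^*$ and $H(x^*,y,z)$ are therefore $O(\|H(w)\|)$, and Hoffman's bound in $(y,z)$ gives (A2).

The conditions just displayed force $\xi^T\nabla_x^2K(w^*)\xi=0$. Hence the positive definiteness assumed in [12] implies (A2) by itself.

(iii) Condition (A2′) is strictly weaker than (A2). An example is $f(x)=x^4$ with $n=1$, $m=0$ and $w^*=0$.

## 3 Algorithm by the Inverse-Free Newton Method

The algorithm first fixes some variables at zero and then iterates on the others. The square root threshold follows the identification technique of [4], and the reduction to smooth equations is in the spirit of [9]. Starting the Schulz iteration from a scaled transpose is classical [2].

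**Algorithm.** Choose $w^{(0)}$ and $\tau\ge0$. The integers $p_k\ge1$ are either prescribed or given by (6) below.

**Step 1.** Let $T$ consist of the positions $j\in\mathcal N$ with $w_j^{(0)}\le\tau$, together with the position of a smallest member of each pair $(x_i^{(0)},z_i^{(0)})$. Put

$$\omega_T=\|H(w^{(0)})\|+\Big(\sum_{j\in T}|w_j^{(0)}|^2\Big)^{1/2}.$$

While some $j\in\mathcal N\setminus T$ has $w_j^{(0)}\le\sqrt{\omega_T}$, add it to $T$ and recompute $\omega_T$. Obtain $w^{(1)}$ from $w^{(0)}$ by setting the coordinates in $T$ to zero. Let $F$ be the restriction of $H$ to $W_T$, and put $k=1$. (*cf. Theorem 3*)

**Step 2.** Stop if $F(w^{(k)})=0$. Otherwise put $J^{(k)}=F'(w^{(k)})$ and

$$V^{(0)}(k)=\begin{cases}(J^{(1)})^T/\|J^{(1)}\|_F^2,&k=1,\\ V^{(p_{k-1})}(k-1),&k\ge2.\end{cases}$$

**Step 3.** For $p=1,\dots,p_k$ form

$$V^{(p)}(k)=V^{(p-1)}(k)\,[2I-J^{(k)}V^{(p-1)}(k)].\qquad(\textit{cf. Lemma 3})$$

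**Step 4.** Put $w^{(k+1)}=w^{(k)}-V^{(p_k)}(k)F(w^{(k)})$, increase $k$ by one and return to Step 2. (*cf. Theorems 1 and 2*)

Write $P_0=0$ and $P_k=p_1+\dots+p_k$. The first $k$ iterations use $2P_k$ matrix-matrix products. Ulm's choice is $p_k=1$, and Saito's is $p_k=k$. Our adaptive choice is

$$p_k=\max\Big\{1,\Big\lceil\frac32\log_2\frac{\ell_k}{\ell_{k-1}}\Big\rceil\Big\},\qquad \ell_0=1,\quad \ell_k=-\ln\|F(w^{(k)})\|. \tag{6}$$

If the algorithm stops, the statements below refer to the iterations performed, and the limit means the last iterate.

## 4 Superlinear and Quadratic Convergence

We begin with Schulz steps for matrices that vary near a fixed matrix of arbitrary rank.

**Lemma 3** *Let $0<q<1$ and $\mu\ge1$. There are $M,\varepsilon_0>0$, depending only on $q$ and $\mu$, with the following property. Let $A,A_0,\dots,A_{P-1}$ be matrices with $\|A_j-A\|\le\eta_j$, and let $Q=A^\dagger A$. Put*

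$$X_{j+1}=X_j(2I-A_jX_j),\qquad\delta_j=\|Q-QX_jA\|,$$

*and suppose that*

$$\delta_0\le q,\qquad\|X_0\|\le\mu,\qquad\|X_0A\|\le\mu,\qquad\sum_{j<P}2^j\eta_j\le\varepsilon_0.$$

(i) *For $j\le P$ we have $\delta_j\le q$, $\|QX_j\|\le M$, $\|X_jA\|\le M$ and $\|X_j\|\le2^jM$.*

(ii) *If $\eta_j=\dots=\eta_{j+p-1}=\eta$, then $\delta_{j+p}\le\delta_j^{2^p}+M\eta$.*

**Proof.** (i) Put $E_j=Q-QX_jA$, $Y_j=QX_j$, $Z_j=X_jA$ and $\Delta_j=A_j-A$. From $AQ=A$ and $E_j=QE_jQ$ we obtain

$$\begin{aligned}
E_{j+1}&=E_j^2+Y_j\Delta_jZ_j,\\
Y_{j+1}&=(I+E_j)Y_j-Y_j\Delta_jX_j,\\
Z_{j+1}&=Z_j(I+E_j)-X_j\Delta_jZ_j,\\
X_{j+1}&=2X_j-Z_jY_j-X_j\Delta_jX_j.
\end{aligned}$$

With $b_j=\max\{\|Y_j\|,\|Z_j\|\}$ and $s_j=2^{-j}\|X_j\|$, these identities give

$$\begin{aligned}
\delta_{j+1}&\le\delta_j^2+b_j^2\eta_j,\\
b_{j+1}&\le b_j(1+\delta_j+2^js_j\eta_j),\\
s_{j+1}&\le s_j+2^{-j-1}b_j^2+2^{j-1}s_j^2\eta_j.
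\end{aligned}$$

Set

$$M_1=\mu\exp\Big(1+\frac1{1-q}\Big),\qquad M_2=\mu+M_1^2+1,\qquad\varepsilon_0=\min\Big\{\frac{q(1-q)}{8M_1^2},\frac1{M_2^2}\Big\}.$$

Suppose that $\delta_i\le q$, $b_i\le M_1$ and $s_i\le M_2$ for $i\le j$, as is true for $j=0$. Then $\delta_{i+1}\le q\delta_i+M_1^2\eta_i$ for $i\le j$. Hence $\delta_{j+1}\le q$ and

$$\sum_{i\le j}\delta_i\le\frac{q+M_1^2\varepsilon_0}{1-q}\le\frac1{1-q}.$$

It follows that

$$b_{j+1}\le\mu\exp\Big(\frac1{1-q}+M_2\varepsilon_0\Big)\le M_1,\qquad s_{j+1}\le\mu+M_1^2+\tfrac12M_2^2\varepsilon_0\le M_2.$$

This closes the induction.

(ii) Define $t_0=\delta_j$ and $t_{i+1}=t_i^2+M_1^2\eta$. Then $\delta_{j+i}\le t_i\le q$ for $i\le p$, and $t_i\le q^i+1/8$. Choose $i_0\ge1$ with $q^{i_0}\le1/8$. The numbers $h_i=t_i-t_0^{2^i}\ge0$ satisfy

$$h_0=0,\qquad h_{i+1}\le2t_ih_i+M_1^2\eta.$$

Here $2t_i\le2$ always, and $2t_i\le1/2$ for $i\ge i_0$. Thus $h_i\le2^{i_0}M_1^2\eta$. Both assertions hold with $M=\max\{M_2,2^{i_0}M_1^2\}$. ∎

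Steps 2–4 make sense for any $C^1$ map $F$ between Euclidean spaces, and we first treat this general case. Let $S=F^{-1}(0)\ne\emptyset$ and $d_k=\operatorname{dist}(w^{(k)},S)$. Given $L,B,\gamma\ge1$, put $q=1-1/(4B^2\gamma^2)$, take $M,\varepsilon_0$ from Lemma 3 with $\mu=2\gamma$, and put $R=(M+3)/(1-q)$. We use the following condition.

(E) We have $d_1>0$. On the open ball $D$ with center $w^{(1)}$ and radius $Rd_1$, the derivative $F'$ is $L$-Lipschitz, $\|F'(w)\|_F\le B$, and $\operatorname{dist}(w,S)\le\gamma\|F(w)\|$.

The first theorem controls the iteration as long as the decrease of $d_k$ outweighs the growth of the matrices.

**Theorem 1** *There are $C,\varepsilon>0$, depending only on $L,B,\gamma$, with the following property. Put $\rho_0=q$ and $\rho_k=\rho_{k-1}^{2^{p_k}}+Cd_k$. If* (E) *holds and*

$$\sum_{k=1}^N2^{P_k}d_k\le\varepsilon, \tag{7}$$

*then for $k=1,\dots,N$,*

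$$\rho_k+Cd_k\le q,\qquad\|w^{(k+1)}-w^{(k)}\|\le(M+1)d_k,\qquad d_{k+1}\le\rho_kd_k. \tag{8}$$

**Proof.** Put

$$C=MLR+\tfrac12ML+\tfrac12\gamma L(M+2)^2.$$

All restrictions on $\varepsilon$ below depend only on $L,B,\gamma$. If $2C\varepsilon\le q-q^2$, the first inequality in (8) follows by induction on $k$.

For the other two we use induction on $N$, and so assume them for $k<N$. Let $\hat w\in S$ be nearest to $w^{(N)}$, and put $A=F'(\hat w)$ and $Q=A^\dagger A$. For $k\le N$,

$$\|w^{(k)}-\hat w\|\le(M+1)\sum_{i=k}^{N-1}d_i+d_N\le Rd_k.$$

Since $(M+3)\sum_{i\le N}d_i<Rd_1$, the ball $D$ contains these iterates and every point within $(M+2)d_N$ of $\hat w$. In particular,

$$\|J^{(k)}-A\|\le LRd_k\qquad(k\le N). \tag{9}$$

(a) *The nonzero singular values of $A$ are at least $1/\gamma$* (cf. [1]). Let $v=Qv$, and let $u_t\in S$ be nearest to $\hat w+tv$ for small $t>0$. Then $\|u_t-\hat w\|\le2t\|v\|$. Hence $A(u_t-\hat w)=O(t^2)$, and so $Q(u_t-\hat w)=O(t^2)$. Consequently

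$$t\|v\|-O(t^2)\le\|Q(\hat w+tv-u_t)\|\le\gamma\|F(\hat w+tv)\|\le\gamma t\|Av\|+O(t^2).$$

Letting $t\to0$ gives $\|v\|\le\gamma\|Av\|$.

(b) *The initial matrix satisfies the hypotheses of Lemma 3.* Write $J=J^{(1)}$, $\alpha=\|J\|_F^{-2}$ and $X_0=\alpha J^T$. From

$$d_1\le\gamma\|F(w^{(1)})\|\le\gamma(\|J\|d_1+\tfrac12Ld_1^2)$$

we get $\|J\|\ge1/(2\gamma)$ for small $\varepsilon$. Thus $X_0$ is defined and $B^{-2}\le\alpha\le4\gamma^2$. By (9), also $\|A\|\le\frac65\|J\|$ for small $\varepsilon$. Therefore $\|X_0\|\le2\gamma$ and $\|X_0A\|\le2\gamma$.

By (a), the nonzero eigenvalues of $\alpha A^TA$ lie in $[(B\gamma)^{-2},3/2]$. Hence, for small $\varepsilon$,

$$\delta_0\le\|Q-\alpha A^TA\|+\alpha\|J-A\|\,\|A\|\le1-\frac1{2B^2\gamma^2}+4\gamma^2BLR\varepsilon\le q.$$

(c) *The $N$-th step.* For $P_{k-1}\le j<P_k$ put $A_j=J^{(k)}$ and $\eta_j=LRd_k$. By (7), $\sum_{j<P_N}2^j\eta_j\le LR\varepsilon\le\varepsilon_0$ for small $\varepsilon$. Lemma 3 (ii) gives $\delta_{P_k}\le\rho_k$ by induction on $k$, and then

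$$\delta_{P_N}\le\rho_{N-1}^{2^{p_N}}+MLRd_N. \tag{10}$$

Put $X=X_{P_N}=V^{(p_N)}(N)$ and $h=w^{(N)}-\hat w$. Then $F(w^{(N)})=Ah+r$ with $\|r\|\le Ld_N^2/2$. If $ML\varepsilon\le2$, Lemma 3 (i) and (7) give

$$\|w^{(N+1)}-w^{(N)}\|\le\|XA\|d_N+\|X\|\,\|r\|\le Md_N+\tfrac12ML\,2^{P_N}d_N^2\le(M+1)d_N.$$

Thus $h^+=w^{(N+1)}-\hat w$ has norm at most $(M+2)d_N$. Moreover,

$$\|Qh^+\|=\|(Q-QXA)h-QXr\|\le\delta_{P_N}d_N+\tfrac12MLd_N^2.$$

The point $w'=\hat w+(I-Q)h^+$ lies in $D$ and satisfies $A(w'-\hat w)=0$. Hence $\|F(w')\|\le\frac12L(M+2)^2d_N^2$. By (E), (10) and the choice of $C$,

$$d_{N+1}\le\|Qh^+\|+\gamma\|F(w')\|\le\rho_Nd_N.\qquad∎$$

Next we verify (7) for all $N$ and obtain the rates of convergence.

**Theorem 2** *Suppose that* (E) *holds.*

(i) *Let $\{p_k\}$ be prescribed with $p_k=O(2^k)$. If $d_1$ is below a positive bound depending only on $L,B,\gamma$ and $\{p_k\}$, then the iterates stay in $D$ and converge to some $\bar w\in S\cap D$. For all $k\ge1$,*

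$$\|w^{(k+1)}-\bar w\|\le Rq^{2^{k-1}}\|w^{(k)}-\bar w\|,\qquad\|w^{(k)}-\bar w\|\le Rd_1q^{2^{k-1}-1}. \tag{11}$$

(ii) *Let $p_k$ be given by* (6). *If $d_1$ is below a positive bound depending only on $L,B,\gamma$, then the iterates stay in $D$ and converge to some $\bar w\in S\cap D$. For all $k\ge1$,*

$$\|w^{(k+1)}-\bar w\|\le R(B+C)\|w^{(k)}-\bar w\|^2. \tag{12}$$

*For $0<\sigma<\|F(w^{(1)})\|$, an iterate with $\|F\|\le\sigma$ is reached with at most $5\log_2\ln(1/\sigma)$ matrix-matrix products.*

**Proof.** If (7) holds for all $N$, then (8) shows that the iterates stay in $D$ and converge to some $\bar w\in S\cap D$, with

$$d_k\le\|w^{(k)}-\bar w\|\le\frac{M+1}{1-q}\,d_k\le Rd_k. \tag{13}$$

(i) Put $t_k=\rho_k+Cd_k$. If (7) holds for $N$, then $t_1\le q$ and

$$t_{k+1}\le\rho_k^2+2C\rho_kd_k\le t_k^2\qquad(k<N). \tag{14}$$

We claim that there is $l\ge1$ such that, with $\theta=q^{2^{P_l-1}}$,

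$$C_1=\sum_{k\le l}2^{P_k}+\sum_{k>l}2^{P_k}\theta^{2^{k-l-1}}<\infty.$$

The sequence $P_k-k$ is nondecreasing. If it is bounded, any $l$ will do. Otherwise take $\Lambda$ with $P_k\le\Lambda2^k$ for all $k$, and choose $l$ with $2^\Lambda q^{2^{P_l-l-2}}<1$. The $k$-th term of the second sum is at most this number raised to the power $2^k$, which proves the claim.

Let $C_1d_1\le\varepsilon$. Then (7) holds for $N=1$. Suppose that it holds for $N$, so that $d_k\le d_1$ for $k\le N+1$. If $N\ge l$, the recursion for $\rho_k$ gives $t_l\le\theta^2+O(d_1)$, with a constant depending only on $C$ and $p_1,\dots,p_l$. Hence $t_l\le\theta$ for small $d_1$, and (8) and (14) yield

$$d_k\le d_1t_{k-1}\le d_1\theta^{2^{k-l-1}}\qquad(l<k\le N+1).$$

Whether or not $N\ge l$, the sum in (7) up to $N+1$ is at most $C_1d_1$. Thus (7) holds for all $N$. Now (14) gives $d_{k+1}\le q^{2^{k-1}}d_k$, and (11) follows from (13).

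(ii) Put $c=\ln(B\gamma(1+C\gamma))$. Since $\|F(w^{(1)})\|\le Bd_1$, we may assume that

$$\ell_1\ge\max\{10c,\ c+2,\ (\ln q)^{-2}\}.$$

We prove by induction on $N$ that $w^{(1)},\dots,w^{(N)}\in D$ and

$$\ell_{k+1}\ge2\ell_k-c\quad(1\le k<N),\qquad\rho_{N-1}^{2^{p_N}}\le\exp(-\ell_N). \tag{15}$$

For $N=1$ this follows from $2^{p_1}\ge\ell_1^{3/2}$.

Assume it for $N$. For $k\le N$ we have $\ell_k-c\ge2^{k-1}(\ell_1-c)\ge2^k$, so (6) gives

$$P_k\le k+\tfrac32\log_2\ell_k\le\tfrac52\log_2\ell_k. \tag{16}$$

The sum in (7) is therefore at most $\gamma\sum_{k\le N}\ell_k^{5/2}\exp(-\ell_k)$. Since $\ell_k\ge\ell_1+k-1$, this is at most $\varepsilon$ when $\ell_1$ is large, uniformly in $N$.

Theorem 1 now applies. By (8), the point $w^{(N+1)}$ and its nearest zeros lie in $D$. Furthermore,

$$\rho_N\le(1+C\gamma)\exp(-\ell_N)\le\exp(c-\ell_N),$$

$$\|F(w^{(N+1)})\|\le Bd_{N+1}\le B\gamma(1+C\gamma)\exp(-2\ell_N).$$

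Hence $\ell_{N+1}\ge2\ell_N-c\ge1.9\,\ell_N$, and

$$2^{p_{N+1}}(\ell_N-c)\ge\Big(\frac{\ell_{N+1}}{\ell_N}\Big)^{3/2}0.9\,\ell_N\ge0.9\sqrt{1.9}\,\ell_{N+1}\ge\ell_{N+1}.$$

This proves (15) for $N+1$.

By (15), $\rho_k\le\|F(w^{(k)})\|+Cd_k\le(B+C)d_k$ for every $k$. Together with (8) and (13), this gives (12). Finally, if $N$ is the last index with $\|F(w^{(N)})\|>\sigma$, then (16) gives $2P_N\le5\log_2\ln(1/\sigma)$. ∎

We now return to problem (1) and state the main result.

**Theorem 3** *Assume* (A1). *Assume further either* (A2) *and $0\le\tau<\tau^*$, or* (A2′) *and $0<\tau<\tau^*$. Let $\{p_k\}$ be prescribed with $p_k=O(2^k)$, or be given by* (6). *Then, for every $w^{(0)}$ sufficiently close to $w^*$, the Algorithm is well defined and converges to a KKT point $\bar w$. Moreover, the following statements hold with constants independent of $w^{(0)}$.*

(i) *The iterates $w^{(k)}$, $k\ge1$, satisfy the sign and complementarity conditions in* (2), *and*

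$$\sup_k\|w^{(k)}-w^*\|=O(\|w^{(0)}-w^*\|).$$

*In particular, $\bar w=w^*$ if $w^*$ is an isolated KKT point.*

(ii) *For prescribed $\{p_k\}$, the Q-superlinear and R-quadratic estimates* (11) *hold.*

(iii) *For the choice* (6), *the Q-quadratic estimate* (12) *and the product count of Theorem 2* (ii) *hold.*

**Proof.** For $w^{(0)}$ near $w^*$, the initial set in Step 1 is contained in $T^*$. For every $T\subset T^*$ we have $\omega_T=O(\|w^{(0)}-w^*\|)$, so no position outside $T^*$ is added. The final set $T$ is thus complementary, and it equals $T^*$ if $\tau>0$. In both cases (3) holds for this $T$ with a fixed $\gamma\ge1$, by Lemma 2 or by (A2′).

By (A1), choose $L,B\ge1$ such that $H'$ is $L$-Lipschitz and $\|H'\|_F\le B$ near $w^*$. With $\omega=\omega_T$, Step 1 gives

$$\|F(w^{(1)})\|\le B\omega,\qquad w_j^{(1)}>\sqrt\omega\quad(j\in\mathcal N\setminus T).$$

If $F(w^{(1)})=0$, then $w^{(1)}$ is a KKT point and we are done. Otherwise $\omega>0$, and for small $\omega$ the implication (3) gives $d_1\le\gamma B\omega$.

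On the ball $D\subset W_T$ of radius $Rd_1$ about $w^{(1)}$, we therefore have $\|H(w)\|=O(\omega)$ and $w_j\ge\sqrt\omega-O(\omega)$ for $j\in\mathcal N\setminus T$. For small $\omega$, the left side of (3) holds throughout $D$. Hence $D\subset\Omega_T$, and (E) holds because $S_T\subset S$. All assertions now follow from Theorem 2. ∎

The last theorem shows that no other prescribed sequence can be admitted. The example is a translate of a standard one from the theory of critical multipliers [11].

**Theorem 4** *Let $n=m=1$, $f(x)=g(x)=\frac12(x-1)^2$, $w^*=(1,0,0)$ and $0\le\tau<1$. Then* (A1) *and* (A2) *hold, and there is an absolute constant $\eta>0$ with the following property. If $\sup_kp_k/2^k=\infty$, then for every $w^{(0)}$ sufficiently close to $w^*$ with $x^{(0)}\ne1$, some iterate satisfies $|y^{(k)}|>\eta$.*

**Proof.** Since $\nabla_x^2K(w^*)=1$, condition (A2) follows from Remark (ii) of Section 2. Step 1 fixes only $z=0$. With $u=x-1$ and $v=1+y$,

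$$J=\begin{pmatrix}v&u\\u&0\end{pmatrix},\qquad F=\begin{pmatrix}uv\\u^2/2\end{pmatrix}=\frac12J\begin{pmatrix}u\\v\end{pmatrix}.$$

Suppose that $0<|u^{(1)}|\le\eta$ and that $|v^{(k)}-1|\le\eta$ for all iterates. We show that the algorithm does not stop and that $p_k=O(2^k)$. In (a) and (b) the constants in $O(\cdot)$ are absolute, and $\eta$ is small.

Every matrix $V$ in the algorithm is symmetric. Put

$$s=V_{11}v,\qquad t=V_{12}u,\qquad\Delta=-u^2\det V.$$

If $u,v,s\ne0$, then

$$G=\operatorname{diag}(u,v)^{-1}\,VJ\,\operatorname{diag}(u,v)=\begin{pmatrix}s+t&s\\ t+(t^2-\Delta)/s&t\end{pmatrix}.$$

Here $\det G=\Delta$. Put $e=\det(I-G)=1-s-2t+\Delta$. A Schulz step replaces $G$ by $2G-G^2$, which equals $(1+e-\Delta)G+\Delta I$ by the Cayley-Hamilton theorem. The new values are therefore

$$e'=e^2,\qquad t'=(1+e)t+\Delta(1-t),\qquad\Delta'=\Delta(2+2e-\Delta), \tag{17}$$

and they satisfy

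$$\tfrac54t'-\Delta'=(1+e-\Delta)(\tfrac54t-\Delta)+\Delta(\tfrac14-e). \tag{18}$$

Step 4 takes the form

$$\begin{pmatrix}u^+/u\\v^+/v\end{pmatrix}=\Big(I-\frac12G\Big)\begin{pmatrix}1\\1\end{pmatrix},\qquad\theta:=\frac{u^+}u=1-s-\frac t2=e+\frac32t-\Delta. \tag{19}$$

We claim that at the beginning of every Step 3,

$$u\ne0,\qquad|s-1|\le\sqrt\eta,\qquad0<\Delta\le\tfrac54t,\qquad t\le\eta. \tag{20}$$

For $k=1$ this holds because $t=u^2/(v^2+2u^2)$, $s=1-2t$ and $\Delta=t^2$. Assume it for some $k$.

(a) *The Schulz steps.* By (20), $G$ has real eigenvalues $\lambda=1+O(\sqrt\eta)$ and $0<\mu=O(\eta)$, and its second row is $O(\eta)$. After $p\ge1$ steps the eigenvalues are

$$\lambda_p=1-(1-\lambda)^{2^p}=1+O(\eta),\qquad\mu_p=1-(1-\mu)^{2^p}\in(0,1),$$

and the matrix is

$$\mu_pI+\frac{\lambda_p-\mu_p}{\lambda-\mu}(G-\mu I).$$

Its second row is $(0,\mu_p)+O(\eta)$, uniformly in $p$. By (19), $v^+/v=1-\mu_{p_k}/2+O(\eta)$. Since $v$ and $v^+$ are within $\eta$ of $1$, we get $\mu_{p_k}=O(\eta)$.

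As $\mu_p$ increases with $p$, we have $t=O(\eta)$, $\Delta=O(\eta)$ and $e=O(\sqrt\eta)$ throughout Step 3. By (17) and (18), each Schulz step preserves $0<\Delta\le\frac54t$ and multiplies $\Delta$ by at least $3/2$. After the first step $e\ge0$, so the final value of $t$ is at least half its initial value.

(b) *The change of point.* At the end of Step 3, $s=\lambda_{p_k}+\mu_{p_k}-2t=1+O(\eta)$. By (19), $0<t/4\le\theta=O(\eta)$. Passing to the new point with $V$ unchanged replaces $(s,t,\Delta)$ by $(sv^+/v,\ \theta t,\ \theta^2\Delta)$. The first entry is $1+O(\eta)$, the second is $O(\eta^2)$, and $0<\theta\le1$. This proves (20) for $k+1$. In particular, the algorithm never stops.

(c) *Conclusion.* Let $t_k,\Delta_k,\theta_k$ be the values at the end of the $k$-th Step 3, and put $\kappa=t_1/8\in(0,1)$. We have shown that $t_{k+1}\ge\theta_kt_k/2\ge t_k^2/8$. Hence $\theta_k\ge t_k/8\ge\kappa^{2^{k-1}}$. Since $\Delta_k\ge(3/2)^{p_k}\theta_{k-1}^2\Delta_{k-1}$, it follows that

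$$1\ge\Delta_k\ge(3/2)^{p_k}\kappa^{2^k}\Delta_1\qquad(k\ge2).$$

Taking logarithms gives $p_k=O(2^k)$. ∎

**Remarks.** (i) In the example of Theorem 4, let $p_k=O(2^k)$ and start near $w^*$ with $x^{(0)}\ne1$. By Theorem 3 the iterates converge R-quadratically and satisfy $|v^{(k)}-1|\le\eta$. Part (a) of the last proof shows that $|\det V|=\Delta/u^2$ grows by a factor of at least $3/2$ in every Schulz step. So the matrices are unbounded although the iterates converge. The exact Newton method halves $(u,v)$ in this example and converges only linearly, with $y^{(k)}\to-1$.

(ii) Theorem 2 also applies, without Step 1, to the map $r(w)=(H(w),x_1z_1,\dots,x_nz_n)$ used in [12]. It gives convergence to a zero of $r$ whenever (A1) holds and $\operatorname{dist}(w,r^{-1}(0))=O(\|r(w)\|)$ near $w^*$. This includes the case of nonsingular $r'(w^*)$ treated there.

(iii) All results are local and refer to exact arithmetic. Under (A1) and (A2), the choice $\tau=0$ with $p_k=1$, $p_k=k$ or (6) requires no constant of the problem. Under (A1) and (A2′), Theorem 3 requires a positive threshold below $\tau^*$.

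## References

[1] R. Behling and A. Iusem: The effect of calmness on the solution set of systems of nonlinear equations, *Math. Program.*, **137** (2013), 155-165.

[2] A. Ben-Israel and D. Cohen: On iterative computation of generalized inverses and associated projections, *SIAM J. Numer. Anal.*, **3** (1966), 410-419.

[3] J. A. Ezquerro and M. A. Hernández: The Ulm method under mild differentiability conditions, *Numer. Math.*, **109** (2008), 193-207.

[4] F. Facchinei, A. Fischer and C. Kanzow: On the accurate identification of active constraints, *SIAM J. Optim.*, **9** (1998), 14-32.

[5] D. Fernández and M. Solodov: Stabilized sequential quadratic programming for optimization and a stabilized Newton-type method for variational problems, *Math. Program.*, **125** (2010), 47-73.

[6] A. Fischer, M. Herrich, A. F. Izmailov and M. V. Solodov: Convergence conditions for Newton-type methods applied to complementarity systems with nonisolated solutions, *Comput. Optim. Appl.*, **63** (2016), 425-459.

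[7] O. H. Hald: On a Newton-Moser type method, *Numer. Math.*, **23** (1975), 411-426.

[8] A. J. Hoffman: On approximate solutions of systems of linear inequalities, *J. Res. Nat. Bur. Standards*, **49** (1952), 263-265.

[9] A. F. Izmailov and M. V. Solodov: Karush-Kuhn-Tucker systems: regularity conditions, error bounds and a class of Newton-type methods, *Math. Program.*, **95** (2003), 631-650.

[10] A. F. Izmailov and M. V. Solodov: Stabilized SQP revisited, *Math. Program.*, **133** (2012), 93-120.

[11] A. F. Izmailov and M. V. Solodov: *Newton-Type Methods for Optimization and Variational Problems*, Springer, 2014.

[12] S. Saito: On solving equations arising from optimization problems by some generalized Newton method, 2003.

[13] G. Schulz: Iterative Berechnung der reziproken Matrix, *Z. Angew. Math. Mech.*, **13** (1933), 57-59.

[14] T. Söderström and G. W. Stewart: On the numerical properties of an iterative method for computing the Moore-Penrose generalized inverse, *SIAM J. Numer. Anal.*, **11** (1974), 61-74.

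[15] S. Ulm: On iterative methods with successive approximation of the inverse operator (in Russian), *Izv. Akad. Nauk Est. SSR*, **16** (1967), 403-411.

[16] O. Vaarmann: On solving ill-conditioned systems of nonlinear equations, *Proc. Estonian Acad. Sci. Phys. Math.*, **43** (1994), 49-63.

[17] N. Yamashita and M. Fukushima: On the rate of convergence of the Levenberg-Marquardt method, *Computing Suppl.*, **15** (2001), 239-249.

[18] Z. Zeng: A Newton's iteration converges quadratically to nonisolated solutions too, arXiv:2101.09180 (2021).
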